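\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}

\title{Optimal Quantizers for Planning and for Q-Learning in MDPs with General Spaces: Finitely Many Bins versus an Inverse-Square Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the accuracy of the best $M$-bin finite model of a Markov decision process (MDP) with bounded costs, $A$ actions and discount factor $\beta$. In planning, where the weighting measures on the bins are free, $2A$ bins achieve any positive accuracy. In quantized Q-learning and empirical model learning, the weights come from the invariant measure of the exploration process. Under uniform exploration, and on average over an initial state drawn from this measure, we show that the worst-case error of the best quantizer has, for large $M$, the exact order
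\[
\frac{A^2\log A}{(1-\beta)^3M^2}.
\]
The upper and lower bounds differ by a universal constant. The error includes both the predicted costs and the loss of the learned policy. The upper bound does not depend on the dimension and needs no Lyapunov or coverage condition. Ordinary partitions attain it when the kernel has densities and the invariant measure has no atoms. The quantizers depend on the model. They are built from an unbiased rounding rule whose nodes are centroids up to second order, for an arbitrary source distribution.
\end{abstract}

\section{Introduction}

An MDP with an uncountable state space can be replaced by a finite model by quantizing the state and averaging the cost and the kernel over each bin. A planner may choose the averaging measures. A learner who runs Q-learning on the quantized state, or fits an empirical model to it, averages with the invariant measure of the exploration process.

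Bi\c{c}er, Kara and Y\"uksel \cite{BKY} drew attention to this difference and studied quantizer design in both settings. On $\mathbb{R}^n$, under a drift condition of order $m>1$, they give the same rate $M^{-(1-1/m)/n}$ for both. This leaves open how well the best quantizer performs, and whether the constraint on the learner costs anything. We answer both questions.

\subsection{Related Literature}

Finite model approximations are treated in \cite{SLY}. The convergence of quantized Q-learning to the solution of a finite model is proved in \cite{KSY}. Q-learning with randomized quantizers, called soft state aggregation, goes back to \cite{SJJ}. The rates in \cite{BKY,KSY,SLY}, and those for adaptive partitions in \cite{JXY,SBY}, depend on a notion of dimension.

Quantizers that depend on the model can avoid the dimension. The aggregation error is bounded by the oscillation of the optimal value function or Q-function over the bins \cite{AHL,Ber,LB,TVR}. Van Roy \cite{VR} showed that the weighting measure strongly affects the loss of the resulting policy. Hutter \cite{Hut} proved that $O(\epsilon^{-A})$ bins always suffice for loss $\epsilon$. Majeed and Hutter \cite{MH} reduced this to $O(\epsilon^{-2})$, with polylogarithmic dependence on $A$, by splitting each action into binary decisions.

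A bound in terms of oscillations cannot in general decay faster than $1/M$. We obtain $1/M^2$, that is, $O(\epsilon^{-1/2})$ bins. The guarantees differ in kind: those of \cite{Hut,MH} hold for all weights and initial states, whereas ours is fitted to the exploration measure and averaged over an initial distribution.

Several of our tools are classical. Mean-preserving random rounding underlies Markov chain approximations \cite{KD}, dual quantization \cite{PW} and moment-matching aggregation \cite{ZG}, and our planning result is an application of that idea. Error propagation in $L^r$ norms is studied in \cite{Mun}. We use a fixed point map in the style of Nash \cite{Nash}, and we remove randomization in the spirit of \cite{DWW}. The new ingredients are the node placement of Lemma~\ref{lem:scalar}, its coupling with the Bellman equation, and the lower bounds.

\subsection{Model and Cost Criteria}

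Let $\X$ be a standard Borel space and $\U$ a set of $A\ge2$ actions. Let $c:\X\times\U\to[0,1]$ be a measurable cost and $\T(dx'|x,u)$ a stochastic kernel. We write $\T_uf(x)=\int f\,d\T(\cdot|x,u)$ and $\pi(f)=\int f\,d\pi$. Fix $\beta\in(0,1)$ and put $H=1/(1-\beta)$. For an admissible policy $\gamma$, let
\[
J^\gamma(x)=\E^\gamma_x\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\Big],\qquad J^*=\inf_\gamma J^\gamma,\qquad Q^*(x,u)=c(x,u)+\beta\T_uJ^*(x).
\]
The average cost criterion is considered in Section~\ref{sec:avg}.

Throughout, the initial distribution $\nu$ and a reference probability measure $\pi$ satisfy
\begin{equation}\label{eq:dom}
\sum_{u\in\U}\pi\T_u\le\Lambda\pi,\qquad \nu\le\kappa\pi
\end{equation}
for finite constants $\Lambda$ and $\kappa$. Necessarily $\Lambda\ge A$ and $\kappa\ge1$.

The first inequality is automatic in learning. Suppose that the exploration policy draws i.i.d.\ actions, each with probability at least $p$, and that $\pi$ is invariant under it. Then $\Lambda=1/p$ works, so $\Lambda=A$ for uniform exploration. Also, for any $\nu$, the normalized discounted occupation measure of uniform exploration satisfies \eqref{eq:dom} with $\Lambda=A/\beta$ and $\kappa=H$. We do not assume that the occupation measure of an optimal policy has a bounded density with respect to $\pi$.

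We set
\begin{equation}\label{eq:r}
r=2H\log\Lambda+\log\kappa>1.
\end{equation}
For functions on $\X$, $\|\cdot\|_r$ is the norm of $L^r(\pi)$.

\subsection{Contributions}

{\bf (i)} In Theorem~\ref{thm:plan}, we show that a planner needs only $2A$ bins, whatever the accuracy. {\bf (ii)} In Theorem~\ref{thm:upper}, we show that for every $M$ there is a quantizer for which the limit of Q-learning has error $O(M^{-2})$, on any state space. {\bf (iii)} In Proposition~\ref{prop:simple}, we show that no quantizer improves on the order $M^{-2}$ in the worst case, even for the policy loss alone. {\bf (iv)} In Theorem~\ref{thm:lower}, we match the upper bound in $M$, $A$ and $\beta$ simultaneously, including the logarithm. {\bf (v)} In Corollary~\ref{cor:avg}, we obtain the rate $M^{-2}$ for the average cost criterion.

\section{Error Bounds and Optimal Design for Finite Model Approximations}

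\subsection{Construction of the Finite Model}

A \emph{quantizer} with at most $M$ labels is a stochastic kernel $\phi(y|x)$ from $\X$ to a set $\Y$ with $|\Y|\le M$, such that $\int\phi(y|x)\pi(dx)>0$ for each $y$. It is \emph{hard} if $\phi(y|x)=1_{\{q(x)=y\}}$ for a measurable map $q$. The sets $q^{-1}(y)$ are then its bins.

A \emph{design} is a quantizer together with probability measures
\begin{equation}\label{eq:weights}
\pi_y(dx)\ \propto\ \omega_y(x)\,\phi(y|x)\,\pi(dx),\qquad y\in\Y,
\end{equation}
where the functions $\omega_y$ are positive, bounded and measurable. Its finite model has cost and kernel
\[
C(y,u)=\int c(x,u)\,\pi_y(dx),\qquad P(y'|y,u)=\iint\phi(y'|x')\,\T(dx'|x,u)\,\pi_y(dx).
\]
For a hard quantizer this is the model of \cite[Section 2.1]{BKY}, with weighting measure proportional to $\omega_{q(x)}(x)\pi(dx)$.

Let $\hat Q$ and $\hat J$ be the optimal Q-function and value function of the finite model. Extend them to $\X$ by
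\[
W(x)=\sum_y\phi(y|x)\hat J(y),\qquad F(x,u)=c(x,u)+\beta\T_uW(x).
\]
The Bellman equation of the finite model then reads
\begin{equation}\label{eq:bellman}
\hat Q(y,u)=\pi_y\big(F(\cdot,u)\big),\qquad \hat J(y)=\min_u\hat Q(y,u).
\end{equation}
Call $\gamma:\Y\to\U$ \emph{greedy} if $\hat Q(y,\gamma(y))=\hat J(y)$ for all $y$. It acts on the original MDP by drawing $Y_t\sim\phi(\cdot|X_t)$ afresh at each time and applying $\gamma(Y_t)$. We measure a design by its \emph{prediction error} and its \emph{policy loss},
\[
D=\int\max_u|F(x,u)-Q^*(x,u)|\,\nu(dx),\qquad L=\max_{\gamma\text{ greedy}}\ \nu(J^\gamma-J^*).
\]
Here $F(x_0,\cdot)$ is the Q-value that the finite model assigns to an initial state $x_0$ which is kept exact at time zero. The loss $L$ is that of the table look-up policy, with the worst tie-breaking.

\subsection{An Error Bound in Terms of Residuals}

For a design and a greedy $\gamma$, define
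\begin{equation}\label{eq:res}
v(x)=\min_uF(x,u),\qquad b=W-v,\qquad d_\gamma(x)=\sum_y\phi(y|x)F(x,\gamma(y))-v(x).
\end{equation}
Note that $|b|\le H$ and $0\le d_\gamma\le H$.

\begin{lemma}\label{lem:res}
For every design and every greedy $\gamma$,
\[
\|W-J^*\|_r\le2H\|b\|_r,\qquad \|J^\gamma-J^*\|_r\le2H\big(2\|b\|_r+\|d_\gamma\|_r\big).
\]
Moreover, $D+L\le2eH\big(3\|b\|_r+\max_\gamma\|d_\gamma\|_r\big)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:res}.
\end{proof}

The loss function of \cite{BKY} is an average of distances. In contrast, $b$ is an average of signed errors, so a design can make these errors cancel.

\subsection{Planning with Finitely Many Bins}

\begin{assumption}\label{ass:reg}
{\rm(i)} The measures $\T(\cdot|x,u)$ are absolutely continuous with respect to a common $\sigma$-finite measure. {\rm(ii)} The measure $\pi$ has no atoms.
\end{assumption}

Part (i) holds whenever $\T$ is continuous in total variation on a separable space, as in \cite{BKY}. To see this, take a mixture of the measures $\T(\cdot|x,u)$ over a countable dense set.

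\begin{theorem}\label{thm:plan}
For every $\epsilon>0$ there is a design with $2A$ labels and $D+L\le\epsilon$. Under Assumption~\ref{ass:reg}, its quantizer can be taken hard.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Each action receives two labels. Their weights are placed on states of nearly smallest and nearly largest value among those where the action is best. All such states are then rounded to these two labels almost without bias.

\section{Optimal Quantizers for Q-Learning and Empirical Model Learning}

\subsection{The Limit of Quantized Q-Learning}

Quantized Q-learning updates the visited entry of a table by
\[
Q_{t+1}(Y_t,U_t)=(1-\alpha_t)Q_t(Y_t,U_t)+\alpha_t\Big(c(X_t,U_t)+\beta\min_uQ_t(Y_{t+1},u)\Big),
\]
where $1/\alpha_t$ is one plus the number of visits to $(Y_t,U_t)$. Suppose that the actions are i.i.d.\ with full support and that the state process is positive Harris recurrent with invariant measure $\pi$. By \cite[Theorem 9]{KSY}, $Q_t$ converges almost surely to the function $\hat Q$ of the design with $\omega_y\equiv1$. A randomized quantizer is covered by regarding $(X_t,Y_t)$ as the state. Empirical model learning converges to the same model \cite[Section 3.2]{BKY}.

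We therefore call a design with $\omega_y\equiv1$ a \emph{learning design}. If $X\sim\pi$ and $Y\sim\phi(\cdot|X)$, then $\pi_y$ is the conditional law of $X$ given $Y=y$. Rounding a state to a label now moves the value of that label, so the construction of Theorem~\ref{thm:plan} is no longer available.

\subsection{Second-Order Quantizer Design}

Let $Z$ have an atomless law on $[0,\ell]$. Given nodes $0=z_0\le\dots\le z_k=\ell$ with gaps $h_i=z_i-z_{i-1}$, define
\begin{equation}\label{eq:round}
I=\#\{i\in\{1,\dots,k\}:\ z_{i-1}+\zeta h_i<Z\},
\end{equation}
where $\zeta$ is uniform on $[0,1]$ and independent of $Z$. This rounds $Z$ to one of the two adjacent nodes, and $\E[z_I|Z]=Z$.

A learner values the label $I$ at $\E[Z|I]$, so we would also like the centroid condition $\E[Z|I]=z_I$. The two conditions together would force $Z=z_I$. Nevertheless, the second can be met up to an error much smaller than the typical gap. Put
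\[
G(s)=\min(s,1-s)^{1-\frac1{2r}},\qquad p_i=\PP(I<i),\qquad \eta_i=\E\big[(Z-z_I)1_{\{I<i\}}\big].
\]
For $1\le i\le k$ let $R_i=\eta_i/G(p_i)$, with $R_i=0$ if $p_i\in\{0,1\}$. Call the nodes \emph{balanced} if $R_1=\dots=R_k$.

\begin{lemma}\label{lem:scalar}
For all nodes, $0\le R_i\le h_i\min(p_i,1-p_i)^{1/(2r)}$. For balanced nodes,
\[
\Big(\E\big|\E[Z|I]-z_I\big|^r\Big)^{1/r}\le\frac{5r\ell}{k^2}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

No smoothness of the law of $Z$ is needed. Our quantizer reports an action that nearly minimizes $F(x,\cdot)$, together with a balanced rounding of $v(x)$. Since $F$ itself depends on the quantizer, we find $F$ and the balanced nodes together as a fixed point.

\begin{theorem}\label{thm:upper}
Let $M\ge1$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:reg}(i), there is a learning design with at most $M$ labels such that
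\begin{equation}\label{eq:upper}
D+L\le\frac{750\,A^2}{(1-\beta)^2M^2}\left(\frac{2\log\Lambda}{1-\beta}+\log\kappa\right).
\end{equation}
If Assumption~\ref{ass:reg}(ii) also holds, its quantizer can be taken hard.
\item[(b)] For an arbitrary kernel, there is a learning design with at most $M$ labels for which \eqref{eq:upper} holds with the right side multiplied by $2/(1-\beta)$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Part (b) applies, for example, to deterministic systems and to belief MDPs.

\begin{remark}\label{rem:point}
Given finitely many probability measures $\nu'\le\kappa\pi$, the proof of (a) also makes each $|\nu'(W-J^*)|$ at most the right side of \eqref{eq:upper}. In particular, this bound holds for $\max_u|F(x_0,u)-Q^*(x_0,u)|$ at any prescribed state $x_0$ with $\T(\cdot|x_0,u)\le\kappa\pi$ for all $u$.
\end{remark}

\subsection{Lower Bounds}

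Both examples below have a compact state space in $\mathbb{R}$, a Lipschitz cost, and a kernel that is Lipschitz in total variation. They satisfy Assumption~\ref{ass:reg} and the discounted cost hypotheses of \cite{BKY}. In both, $\pi$ is the invariant measure of uniform exploration.

\begin{proposition}\label{prop:simple}
For every $\beta$ and $M$ there is an MDP with two actions such that
\begin{itemize}
\item[(a)] for every learning design with at most $M$ labels, the greedy policy is wrong at every state, and $J^\gamma-J^*\equiv\beta/(12(1-\beta)M^2)$;
\item[(b)] a design with two interval bins and freely chosen weights has $D=L=0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\X=[-1,1]$, $\U=\{-1,1\}$ and $\delta=\beta/(24M^2)$. Set
\[
\T(dx'|x,u)=\tfrac12(1+ux')\,dx',\qquad c(x,u)=\tfrac12+\tfrac x4+u\big(\delta-\tfrac\beta{12}\big).
\]
Then $\pi$ is uniform. The next state has mean $u/3$, so $Q^*(x,u)=\mathrm{const}+x/4+u\delta$. Thus $u=1$ is suboptimal by $2\delta$ everywhere.

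In a learning design, $P(\cdot|y,u)$ does not depend on $y$. Hence $\hat J(y)=\mathrm{const}+m_y/4$, where $m_y=\E[X|Y=y]$. The coefficient of $u$ in $\hat Q(y,u)$ is
\[
\delta-\tfrac\beta{12}+\tfrac\beta4\E[Xm_Y]=\delta-\tfrac\beta4\E(X-m_Y)^2\le\delta-\tfrac{\beta}{12M^2}<0.
\]
Here we used that the least mean squared distance from $X$ to a set of $M$ points is $1/(3M^2)$. So $u=1$ is the only greedy action, and its loss is $2\delta H$.

For (b), take the bins $[-1,0)$ and $[0,1]$, and weights with density $2|x|$ on each. Their means are $\pm2/3$, so $W(x)=\mathrm{const}+\mathrm{sign}(x)/6$ for $x\ne0$. The function $\mathrm{sign}(x)/6$ has mean $u/12$ under $\T(\cdot|x,u)$, as does $x/4$. Hence $\hat Q(y,u)=\pi_y(Q^*(\cdot,u))$ solves \eqref{eq:bellman}. It follows that $F=Q^*$ and that $u=-1$ is the only greedy action.
\end{proof}

The next result uses one MDP for all $M$, and recovers every factor of the upper bound.

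\begin{theorem}\label{thm:lower}
Let $A\ge4$ and $\beta\ge3/4$. There is an MDP such that, with $\nu=\pi$,
\[
\liminf_{M\to\infty}M^2\inf\,(D+L)\ \ge\ 10^{-6}\,\frac{A^2\log A}{(1-\beta)^3}.
\]
The infimum is over all learning designs with at most $M$ labels, hard or randomized. The bound remains valid if $L$ is defined with the best greedy policy.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For uniform exploration and $\nu=\pi$, the right side of \eqref{eq:upper} is $1500A^2\log A/((1-\beta)^3M^2)$. Thus, for $A\ge4$, $\beta\ge3/4$ and small $\epsilon$, the number of bins needed for $D+L\le\epsilon$ in the worst case under Assumption~\ref{ass:reg} is
\[
\text{at most }2A\ \text{ in planning},\qquad\qquad
\Theta\left(\frac{A\sqrt{\log A}}{(1-\beta)^{3/2}\sqrt\epsilon}\right)\ \text{ in learning}.
\]

\subsection{The Average Cost Criterion}\label{sec:avg}

The average cost of a policy is $\limsup_T\frac1T\E^\gamma_x\sum_{t<T}c(X_t,U_t)$. As in \cite{BKY}, we impose a minorization condition.

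\begin{corollary}\label{cor:avg}
Suppose that $\T(\cdot|x,u)\ge\mu$ for all $(x,u)$, where $\mu$ is a measure with $0<\mu(\X)\le1/2$. Let $\pi$ be invariant under i.i.d.\ exploration with action probabilities at least $p$, and let Assumption~\ref{ass:reg} hold. For every $M$ there is a hard learning design with at most $M$ bins for which the following are within
\[
\frac{2250\,A^2\log(2/p)}{\mu(\X)^2M^2}
\]
of the optimal average cost: the optimal average cost of the finite model, and the true average cost of every policy that attains the minimum in the finite model's optimality equation.
\end{corollary}

\begin{proof}
Put $\beta=1-\mu(\X)$, $\nu=\mu/\mu(\X)$ and $\T'=(\T-\mu)/\beta$. The kernel $\T'$ satisfies \eqref{eq:dom} with $\Lambda=2/p$ and $\kappa=H$, so $r\le3H\log(2/p)$. Apply Theorem~\ref{thm:upper}(a) and Remark~\ref{rem:point} to the discounted MDP $(c,\T',\beta)$.

Its Bellman equation can be written as $\mu(J^*)+J^*=\min_u(c+\T_uJ^*)$. This is the average cost optimality equation for $\T$, with a bounded solution, so the optimal average cost is $\mu(J^*)$. In the same way a stationary policy $\gamma$ has average cost $\mu(J^\gamma)$.

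Now let $(\hat\jmath,\hat h)$ solve the average cost optimality equation of the finite model. Add a constant to $\hat h$ so that $\int\sum_y\phi(y|x)\hat h(y)\,\mu(dx)=\hat\jmath$. Then $\hat h$ solves \eqref{eq:bellman} for $\T'$. Hence $\hat h=\hat J$, $\hat\jmath=\mu(W)$, and the minimizing policies are the greedy ones. Since $\mu=(1-\beta)\nu$, both errors are at most $750\,rHA^2/M^2$.
\end{proof}

\section{Concluding Remarks}

The restriction of the weighting measures to the exploration measure changes the order of the best achievable error. A planner needs a number of bins that does not depend on the accuracy. A learner needs order $\epsilon^{-1/2}$ bins in the worst case, and this many suffice on every state space.

These are results about the best quantizer. Unlike the grids of \cite{BKY}, our quantizers depend on the cost and the kernel. They come from a fixed point theorem, and their hard bins are finely interleaved sets. We claim no saving in computation or samples for finding them, and it is open whether they can be learned efficiently. For the policy loss alone, we have determined the order in $M$ but not the dependence on $A$ and $\beta$.

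\appendix

\section{Proof of Lemma~\ref{lem:res}}\label{app:res}

For bounded $f\ge0$ put $\mathcal Sf=\beta\max_u\T_uf$. Jensen's inequality gives $(\max_u\T_uf)^r\le\sum_u\T_u(f^r)$. By \eqref{eq:dom}, therefore, $\|\mathcal Sf\|_r\le\beta\Lambda^{1/r}\|f\|_r$. By \eqref{eq:r}, $\Lambda^{1/r}\le e^{(1-\beta)/2}\le\beta^{-1/2}$, so $\|\mathcal Sf\|_r\le\sqrt\beta\|f\|_r$. Since $1/(1-\sqrt\beta)\le2H$,
\begin{equation}\label{eq:contr}
0\le f\le g+\mathcal Sf\quad\Longrightarrow\quad\|f\|_r\le2H\|g\|_r .
\end{equation}
We have
\begin{equation}\label{eq:FQ}
|v-J^*|\le\max_u|F-Q^*|\le\mathcal S|W-J^*|.
\end{equation}
Thus $|W-J^*|\le|b|+\mathcal S|W-J^*|$, and \eqref{eq:contr} gives the first claim.

Let $\T_\gamma$ be the state kernel under $\gamma$. By \eqref{eq:res},
\[
J^\gamma-W=d_\gamma-b+\beta\T_\gamma(J^\gamma-W).
\]
So $\|J^\gamma-W\|_r\le2H(\|d_\gamma\|_r+\|b\|_r)$, which gives the second claim. Finally, every probability measure $\nu'\le\kappa\pi$ satisfies
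\begin{equation}\label{eq:change}
\nu'(|f|)\le\kappa^{1/r}\|f\|_r\le e\|f\|_r.
\end{equation}
Together with \eqref{eq:FQ}, this gives the last claim. \qed

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

\textbf{Step 1:} Let $\Phi$ be the distribution function of $Z$, and fix $1\le i\le k$. If $Z<z_{i-1}$, then $I<i$ surely and $\E[Z-z_I|Z]=0$. If $Z>z_i$, then $I\ge i$. So only the event $O_i=\{z_{i-1}<Z<z_i\}$ contributes to $\eta_i$.

On $O_i$ put $\theta=(Z-z_{i-1})/h_i$. Then $I=i$ with conditional probability $\theta$, and $I=i-1$ otherwise. Therefore
\[
\eta_i=h_i\E[\theta(1-\theta);O_i],\qquad p_i-\Phi(z_{i-1})=\E[1-\theta;O_i],\qquad \Phi(z_i)-p_i=\E[\theta;O_i].
\]
It follows that
\[
0\le\eta_i\le h_i\min\{p_i-\Phi(z_{i-1}),\ \Phi(z_i)-p_i\}.
\]
This gives the first claim. The function $G$ increases on $[0,1/2]$ and decreases on $[1/2,1]$. Using the first term of the minimum when $p_i\le1/2$, and the second otherwise, we obtain
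\begin{equation}\label{eq:Ri}
R_i\le h_i\int_{\Phi(z_{i-1})}^{\Phi(z_i)}\frac{ds}{G(s)}.
\end{equation}

\textbf{Step 2:} Suppose that $R_i=\delta$ for all $i$. Take square roots in \eqref{eq:Ri}, sum over $i$, and apply the Cauchy--Schwarz inequality. This gives
\[
\delta\le\frac{\ell}{k^2}\int_0^1\frac{ds}{G(s)}=\frac{4r\ell}{k^2}\,2^{-1/(2r)}.
\]

\textbf{Step 3:} We have $p_0=0$, $p_{k+1}=1$ and $\eta_0=\eta_{k+1}=0$. Hence $\eta_i=\delta G(p_i)$ for all $0\le i\le k+1$. For each label $i$ of positive probability,
\[
\E[Z|I=i]-z_i=\frac{\eta_{i+1}-\eta_i}{p_{i+1}-p_i}=\frac{\delta}{p_{i+1}-p_i}\int_{p_i}^{p_{i+1}}G'(s)\,ds.
\]
By Jensen's inequality, the norm in the lemma is at most
\[
\delta\Big(\int_0^1|G'|^r\Big)^{1/r}=\delta\Big(1-\frac1{2r}\Big)2^{3/(2r)}\le\frac{4r\ell}{k^2}\,e^{(\log2-1/2)/r}\le\frac{5r\ell}{k^2}.
\]
This proves the lemma. \qed

\section{Proofs of Theorems~\ref{thm:plan} and \ref{thm:upper}}\label{app:upper}

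If $M<2A$, the right side of \eqref{eq:upper} exceeds the trivial bound $2H$. So let $M\ge2A$, and put $k=\lfloor M/A\rfloor-1\ge M/(3A)$.

In Steps 1 and 2, $\X$ is finite and $\pi$ is positive at every state. Fix $\tau\in(0,1/2)$. For a candidate $W\in[0,H]^{\X}$, define
\[
F=c+\beta\T W,\qquad v=\min_uF(\cdot,u),\qquad \Delta_a=F(\cdot,a)-v .
\]
All these functions take values in $[0,H]$. Let $X\sim\pi$, and draw an action $\Theta$ with probabilities $\sigma(a|X)\propto e^{-\Delta_a(X)/\tau}$. Since $\sigma(a|x)\le e^{-\Delta_a(x)/\tau}$,
\begin{equation}\label{eq:soft}
\E[\Delta_\Theta(X)]\le A\tau.
\end{equation}

\textbf{Step 1 (Learning on a finite space):} For each $a\in\U$, let $h^a\in\mathbb{R}_+^k$ be a vector of gaps with sum $\ell=H+\tau$. Put $Z=v(X)+\tau\xi$, where $\xi$ is an independent uniform variable on $[0,1]$. Let $I$ be the rounding \eqref{eq:round} of $Z$ with gaps $h^\Theta$, using an independent $\zeta$. The label is $Y=(\Theta,I)$, and $z_Y$ denotes its node. This defines a kernel $\phi(y|x)$ with $A(k+1)\le M$ labels.

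Given $\Theta=a$, the law of $Z$ is atomless. Let $R_i^a$ be the ratios of Lemma~\ref{lem:scalar} for this law, and let $R^a=\max_iR_i^a$. Define a map $(W,h)\mapsto(\tilde W,\tilde h)$ by
\[
\tilde W(x)=\sum_y\phi(y|x)\min_u\E[F(X,u)|Y=y],\qquad
\tilde h^a_i=\ell\,\frac{h_i^a+R^a-R_i^a}{\ell+\sum_j(R^a-R_j^a)}.
\]
Labels of probability zero are omitted from the first sum. The map sends a compact convex set into itself.

We check that it is continuous. The probabilities $\sigma(a|x)$ are positive and continuous in $W$. Given $(X,\Theta)$, ties in \eqref{eq:round} have probability zero because of $\xi$. By bounded convergence, $\phi$, $p_i^a$ and $\eta_i^a$ are continuous in $(W,h)$. The first claim of Lemma~\ref{lem:scalar} then shows that $R_i^a$ is continuous, including where $p_i^a\in\{0,1\}$. Finally, if $\PP(Y=y)\to0$, then $\phi(y|x)\to0$ for every $x$, while the factor multiplying it stays in $[0,H]$. So $\tilde W$ is continuous.

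By Brouwer's theorem there is a fixed point. At this point,
\[
h_i^a\sum_j(R^a-R_j^a)=\ell\,(R^a-R_i^a)\qquad\text{for all }a,i.
\]
Suppose that the sum is positive for some $a$, and take $i$ with $R_i^a=R^a$. Then $h_i^a=0$, so $R^a=0$ by Lemma~\ref{lem:scalar}, and the sum is zero. This contradiction shows that the nodes are balanced for every $a$.

Put $\hat J(y)=\min_u\E[F(X,u)|Y=y]$. Since $\tilde W=W$, this function solves \eqref{eq:bellman} for the learning design $\phi$. Thus $W$, $F$ and $v$ are the functions associated with that design.

Let $\gamma$ be greedy. Because $\Theta$ is a function of $Y$, \eqref{eq:soft} gives
\[
\pi(d_\gamma)=\E\big[\hat J(Y)-\E[v(X)|Y]\big]\le\E[\Delta_\Theta(X)]\le A\tau.
\]
Both $d_\gamma$ and $\hat J(Y)-\E[v(X)|Y]$ take values in $[0,H]$. Their $L^r$ norms are therefore at most $\epsilon_\tau=(H^{r-1}A\tau)^{1/r}$. Since $\E[z_Y|X]=\E[Z|X]$,
\[
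b(X)=\E\Big[\big(\hat J(Y)-\E[v(X)|Y]\big)-\tau\E[\xi|Y]+\big(\E[Z|Y]-z_Y\big)+\tau\xi\ \Big|\ X\Big].
\]
Apply Jensen's inequality, and Lemma~\ref{lem:scalar} conditionally on $\Theta$. We obtain
\begin{equation}\label{eq:finite}
\|b\|_r\le\frac{5r(H+\tau)}{k^2}+\epsilon_\tau+2\tau,\qquad \max_\gamma\|d_\gamma\|_r\le\epsilon_\tau .
\end{equation}

\textbf{Step 2 (Planning on a finite space):} Fix $K>0$, and let $\rho_a$ be the law of $X$ given $\Theta=a$. The labels are $y=(a,\pm)$. Put
\[
\pi_{a,\pm}(dx)\propto e^{\pm Kv(x)}\rho_a(dx),\qquad z_{a,\pm}=\pi_{a,\pm}(v).
\]
The function $s\mapsto\log\rho_a(e^{sv})$ is convex, vanishes at $0$, and has derivative $z_{a,\pm}$ at $\pm K$. Hence $z_{a,-}\le z_{a,+}$ and $\rho_a\big(e^{\pm K(v-z_{a,\pm})}\big)\le1$. Since $\max(s,0)\le e^s$,
\begin{equation}\label{eq:cover}
\int\mathrm{dist}\big(v(x),[z_{a,-},z_{a,+}]\big)\,\rho_a(dx)\le2/K.
\end{equation}
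Let $\theta_a(x)$ be the projection of $(v(x)-z_{a,-})/(z_{a,+}-z_{a,-}+\tau)$ onto $[\tau,1-\tau]$. Set
\[
\phi(a,+|x)=\sigma(a|x)\theta_a(x),\qquad \phi(a,-|x)=\sigma(a|x)(1-\theta_a(x)).
\]
These numbers are positive, so the weights have the form \eqref{eq:weights}. The map $W\mapsto\sum_y\phi(y|\cdot)\min_u\pi_y(F(\cdot,u))$ is continuous and sends $[0,H]^{\X}$ into itself. At a fixed point, $W$ is again the function associated with the design.

For $y=(a,\pm)$ and a greedy $\gamma$,
\[
0\le\hat J(y)-z_y=\pi_y(\Delta_{\gamma(y)})\le\pi_y(\Delta_a)\le e^{KH}\rho_a(\Delta_a).
\]
Also, $\phi(y|x)\pi(dx)\le\PP(\Theta=a)\rho_a(dx)\le e^{KH}\PP(\Theta=a)\pi_y(dx)$. Sum over $y$ and use \eqref{eq:soft} to get
\[
\E|\hat J(Y)-z_Y|\le2e^{KH}A\tau,\qquad \pi(d_\gamma)\le2e^{2KH}A\tau.
\]
Given $X=x$ and $\Theta=a$, the mean of $z_Y$ is within $(H+3)\tau$ of the projection of $v(x)$ onto $[z_{a,-},z_{a,+}]$. With \eqref{eq:cover},
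\[
\pi(|b|)\le2/K+(H+3)\tau+2e^{KH}A\tau.
\]
Take $K$ large and then $\tau$ small. As $b$ and $d_\gamma$ are bounded by $H$, both $\|b\|_r$ and $\max_\gamma\|d_\gamma\|_r$ become arbitrarily small.

\textbf{Step 3 (Dominated kernels):} Now let $\X$ be general. Take a finite partition $\mathcal G$ of $\X$, merging null cells into other cells. Averaging $c$ and $\T$ over the cells with respect to $\pi$ gives a finite MDP. It satisfies \eqref{eq:dom} with the same constants. We mark its quantities with a bar.

A design for this MDP lifts to $\X$ by making $\phi$ and $\omega$ constant on cells. Learning designs lift to learning designs. The finite model $(C,P)$ is unchanged by the lift, and so are $W$ and the greedy maps. Moreover, $\bar F(\cdot,u)=\E_\pi[F(\cdot,u)|\mathcal G]$.

Let Assumption~\ref{ass:reg}(i) hold. The part of the dominating measure that is singular to $\pi$ is carried by a $\pi$-null set. By \eqref{eq:dom}, this set is $\T(\cdot|x,u)$-null for $\pi$-almost every $x$. So $\T(dx'|x,u)=f(x,u,x')\pi(dx')$ for almost every $x$, with $f$ jointly measurable. For every lifted design, $|F-\bar F|\le\epsilon_{\mathcal G}$ almost everywhere, where
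\[
\epsilon_{\mathcal G}(x)=\max_u\Big\{\big|c-\E_\pi[c|\mathcal G]\big|(x,u)+H\int\big|f-\E_\pi[f|\mathcal G]\big|(x,u,x')\,\pi(dx')\Big\}
\]
and the conditional expectations act on the variable $x$. Hence $|b-\bar b|\le\epsilon_{\mathcal G}$ and $|d_\gamma-\bar d_\gamma|\le2\epsilon_{\mathcal G}$.

Along refining partitions that generate the Borel sets, martingale convergence in $L^1(\pi\otimes\pi)$ gives $\pi(\epsilon_{\mathcal G})\to0$. Since $\epsilon_{\mathcal G}\le1+2H$, also $\|\epsilon_{\mathcal G}\|_r\to0$. By Lemma~\ref{lem:res} and \eqref{eq:finite}, there are learning designs for which $D+L$ exceeds
\[
6eH\cdot\frac{5rH}{k^2}\le270e\,\frac{rH^2A^2}{M^2}
\]
by at most an arbitrarily small amount. Since $270e<750$, we get \eqref{eq:upper} with strict inequality. The bound of Remark~\ref{rem:point} also holds strictly, by Lemma~\ref{lem:res} and \eqref{eq:change}. Using Step 2 in place of Step 1 gives designs with $2A$ labels and arbitrarily small $D+L$.

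\textbf{Step 4 (Hard quantizers):} Let Assumption~\ref{ass:reg}(ii) hold as well, and fix a design $(\phi,\omega)$. Take refining finite partitions $\mathcal G_n$ that generate the Borel sets. Split each cell $B\in\mathcal G_n$ into sets of measures $\int_B\phi(y|x)\pi(dx)$, $y\in\Y$, and let $q_n=y$ on the corresponding set. Then
\begin{equation}\label{eq:weak}
\int g_n1_{\{q_n=y\}}\,d\pi\to\int g\,\phi(y|\cdot)\,d\pi\qquad\text{whenever }g_n\to g\text{ in }L^1(\pi).
\end{equation}
Indeed, if $g_n=g$ is $\mathcal G_m$-measurable, the two sides are equal for $n\ge m$, and such functions are dense.

Consider the designs $(q_n,\omega)$. By \eqref{eq:weak}, $\T_u1_{\{q_n=y\}}\to\T_u\phi(y|\cdot)$ almost everywhere. A second use of \eqref{eq:weak} shows that the finite models converge, so $\hat Q_n\to\hat Q$. This has three consequences:
\begin{itemize}
\item $F_n\to F$ almost everywhere, and hence $D_n\to D$;
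\item $\nu'(W_n)\to\nu'(W)$ for every probability measure $\nu'\ll\pi$;
\item for large $n$, every map that is greedy for $\hat Q_n$ is greedy for $\hat Q$.
\end{itemize}
Fix such a map $\gamma$. Let $g_t^n$ be the density of $X_t$ with respect to $\pi$ under the policy $\gamma\circ q_n$, started from $\nu$. Then $g_t^n\le\kappa\Lambda^t$, and
\[
g^n_{t+1}(x')=\sum_y\int g_t^n(x)\,1_{\{q_n(x)=y\}}\,f(x,\gamma(y),x')\,\pi(dx).
\]
By induction and \eqref{eq:weak}, $g_t^n$ converges almost everywhere to the corresponding density under $\phi$. The expected stage costs then converge by \eqref{eq:weak}, and so do the discounted costs. There are finitely many maps $\gamma$, so $\limsup_nL_n\le L$. The strict bounds of Step 3 therefore hold for $(q_n,\omega)$ when $n$ is large.

\textbf{Step 5 (Arbitrary kernels):} Drop Assumption~\ref{ass:reg}. Choose $\mathcal G$ so that, outside a null set, each $Q^*(\cdot,u)$ oscillates by at most $\tau'$ on each cell. We have
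\[
\bar Q^*=\E_\pi\big[Q^*+\beta\T(\bar J^*-J^*)\,\big|\,\mathcal G\big].
\]
Since $\pi\T_u\ll\pi$, it follows that $|\bar Q^*-Q^*|\le H\tau'$ almost everywhere.

Take a lifted design and a greedy $\gamma$, and put $\alpha(x)=\sum_y\phi(y|x)Q^*(x,\gamma(y))-J^*(x)\ge0$. Then
\[
J^\gamma-J^*=\alpha+\beta\T_\gamma(J^\gamma-J^*).
\]
The same identity in the finite MDP gives $\bar\alpha\le\bar J^\gamma-\bar J^*$. Also $\alpha\le\bar\alpha+2H\tau'$. By \eqref{eq:contr},
\[
\|J^\gamma-J^*\|_r\le2H\big(\|\bar J^\gamma-\bar J^*\|_r+2H\tau'\big),
\]
and clearly $\|W-J^*\|_r\le\|W-\bar J^*\|_r+H\tau'$. Apply Lemma~\ref{lem:res} to the finite MDP, and then use \eqref{eq:FQ} and \eqref{eq:change}. This gives
\[
D+L\le2H\cdot2eH\big(3\|\bar b\|_r+\max_\gamma\|\bar d_\gamma\|_r\big)+5eH^2\tau'.
\]
Steps 1 and 2 now yield Theorem~\ref{thm:upper}(b) and the first claim of Theorem~\ref{thm:plan}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

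\textbf{Step 1 (The MDP):} Put $N=\lfloor H\rfloor$. Since $\beta\ge3/4$, we have $N\ge3H/4$ and $\beta^N\ge1/4$. Let $\lambda=\frac18\log A$, and let $\psi(z)\propto e^{-\lambda z}$ be a probability density on $[0,1]$. Then $e^{-\lambda}\le\psi\le e^\lambda$.

A state is $x=(l,z,j)\in\{0,\dots,N\}\times[0,1]\times\U$. This space can be identified with a finite union of disjoint closed intervals. We call $l$ the layer, and we call any action $u\ne j$ a \emph{mistake}. Set
\[
f_0=0,\qquad f_l=A^{-1/2}\quad(0<l<N),\qquad f_N=A^{-1/2}+A^{-1}.
\]
For $A\ge4$ we have $f_l\le e^{-\lambda}$, so $\psi_l=(\psi-f_l)/(1-f_l)$ is a density. The next state $(l',z',j')$ is drawn as follows.
\begin{itemize}
\item The coordinate $j'$ is always uniform and independent of everything else.
\item If $u=j$, then $l'=\min(l+1,N)$ and $z'$ is uniform.
\item If $u\ne j$, then $l'=\max(l-1,0)$ with probability $\sqrt A/(A-1)$, and $l'=l$ otherwise. The coordinate $z'$ has density $\psi_{l'}$.
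\end{itemize}
Under uniform exploration the layer is a birth--death chain, with up and down probabilities $1/A$ and $\sqrt A/A$. Its invariant law is $w_l\propto A^{-l/2}$, and $w_0\ge1/2$. In stationarity, the fraction of transitions ending in layer $l$ that follow a correct action is $f_l$. So the state process is uniformly ergodic, and its invariant measure $\pi$ has density $w_l\psi(z)/A$.

Put $s(x)=2l+z$, $s_0=\min(1,\log2/\lambda)$ and $\delta=s_0/256$. Define
\[
V=\frac H2+\frac s{16},\qquad c(x,u)=V(x)-\beta\T_uV(x)+\delta1_{\{u\ne j\}}.
\]
Since $|s-\beta\T_us|\le3+(2N+1)/H\le6$, we have $0\le c\le1$. By construction, $J^*=V$ and $Q^*=V+\delta1_{\{u\ne j\}}$.

Let $\T_*$ be the kernel of the optimal policy, and let $\nu_0=\pi(\cdot\,|\,l=0)\le2\pi$. The measure $\mu=\sum_{n\ge0}\beta^n\nu_0\T_*^n$ equals $g\pi$, where
\[
g=\frac1{w_0}\ \text{ on layer }0,\qquad g=\frac{m_l}{w_l\psi(z)}\ \text{ on layer }l\ge1.
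\]
Here $m_l=\beta^l$ for $l<N$ and $m_N=H\beta^N$, so $m_l\ge1/4$. We regard $g$ as a function of $s$. Inside the layers $l\ge1$ it satisfies $dg/ds=\lambda g$. From the end of one layer to the start of the next, it grows by a factor of at least $\beta\sqrt A\,e^{-\lambda}>1$. In particular, $g$ is nondecreasing.

\textbf{Step 2 (Consequences of a small error):} Consider learning designs with $M\to\infty$, a greedy map $\gamma$ for each, and $L=\pi(J^\gamma-J^*)$. We may assume that $D+L=O(M^{-2})$, since other subsequences satisfy the claim. Below, $o(1)$ refers to this limit, with $A$ and $\beta$ fixed.

The error $\mathcal E(x,u)=F(x,u)-Q^*(x,u)=\beta\T_u(W-V)(x)$ depends only on the layer and on whether $u=j$. Hence $\|\mathcal E\|_\infty\le D/w_N=o(1)$. Write $\mathcal E_*(x)=\mathcal E(x,j)$, which is a function of the layer. A mistake in layer $0$ leads to the distribution $\nu_0$. Therefore
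\begin{equation}\label{eq:nu0}
|\nu_0(W-V)|\le D/(\beta w_0)\le3D.
\end{equation}

Let $X\sim\pi$ and $Y\sim\phi(\cdot|X)$, and let $\mathcal M$ be the event that $\gamma(Y)$ is a mistake at $X$. Then $\delta\PP(\mathcal M)\le L$, so $\PP(\mathcal M)=o(1)$. Let $a_n$ be the probability of a mistake when the state has law $\nu_0\T_*^n$. This law has a bounded density with respect to $\pi$, and it is the same for all $n\ge N$. So $a=\max_na_n=o(1)$.

Start the learned policy from $\nu_0$. Given no mistake before time $n$, the state at time $n$ has law $\nu_0\T_*^n$. Counting only the first mistake gives
\[
2L\ge\nu_0(J^\gamma-V)\ge\delta\sum_n\beta^n(1-a)^na_n=(1-o(1))\,\delta\sum_n\beta^na_n.
\]
The last equality uses $a_n=a_N$ for $n\ge N$. The last sum equals $\E[g(X)1_{\mathcal M}]$. Thus, for large $M$,
\begin{equation}\label{eq:mistake}
\delta\,\E[g(X)1_{\mathcal M}]\le3L.
\end{equation}

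\textbf{Step 3 (The error controls a covariance):} Let $\bar X$ be a conditionally independent copy of $X$ given $Y$. Write $g,s,l$ for the values at $X$, and $\bar g,\bar s,\bar l$ for the values at $\bar X$. Let $\bar{\mathcal M}$ be the event that $\gamma(Y)$ is a mistake at $\bar X$. By exchangeability,
\[
\Gamma:=\E[g\,(s-\bar s)]=\tfrac12\E[(g-\bar g)(s-\bar s)]=\E[(g-\bar g)(s-\bar s);\,s>\bar s].
\]
The product $(g-\bar g)(s-\bar s)$ is nonnegative, because $g$ is nondecreasing.

Since $\mu=\nu_0+\beta\mu\T_*$, we have $\nu_0(W-V)=\mu(W-V-\mathcal E_*)$. For a learning design, \eqref{eq:bellman} gives $\mu(W)=\E[g\,F(\bar X,\gamma(Y))]$. Once $2\|\mathcal E\|_\infty\le\delta$, we have
\[
F(\bar X,\gamma(Y))\le V(\bar X)+\mathcal E_*(\bar X)+2\delta1_{\bar{\mathcal M}}.
\]
Combining these facts with \eqref{eq:nu0} yields
\begin{equation}\label{eq:main}
\frac\Gamma{16}\le3D+\E\big[g\,(\mathcal E_*(\bar X)-\mathcal E_*(X))\big]+2\delta\,\E[g1_{\bar{\mathcal M}}].
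\end{equation}

The integrand of the middle term vanishes unless $l\ne\bar l$. On that event $(g-\bar g)(s-\bar s)$ is bounded below by a positive constant. So $\PP(l\ne\bar l)=O(\Gamma)$, and the middle term is at most $o(1)\Gamma$.

For the last term, split according to whether $g\le2\bar g$. If $g>2\bar g$, then $s-\bar s\ge s_0$ and $g\le2(g-\bar g)$. With \eqref{eq:mistake},
\[
2\delta\,\E[g1_{\bar{\mathcal M}}]\le4\delta\,\E[\bar g1_{\bar{\mathcal M}}]+\frac{4\delta}{s_0}\Gamma\le12L+\frac\Gamma{64}.
\]
For large $M$, \eqref{eq:main} therefore gives $\Gamma/32\le3D+12L$. Hence
\begin{equation}\label{eq:Gup}
\Gamma\le384\,(D+L).
\end{equation}

\textbf{Step 4 (The covariance is large):} Define a continuous nondecreasing function $\chi$ on $[0,2N+1]$ by $\chi(0)=0$, with $d\chi/ds=\sqrt{\lambda g}$ inside the layers $l\ge1$ and $d\chi/ds=0$ elsewhere. By the Cauchy--Schwarz inequality, $(\chi(s)-\chi(\bar s))^2\le(g-\bar g)(s-\bar s)$. Choose $s_y\in[0,2N+1]$ with $\chi(s_y)=\E[\chi(s)|Y=y]$. Then
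\[
\Gamma\ge\tfrac12\E(\chi(s)-\chi(\bar s))^2=\E(\chi(s)-\chi(s_Y))^2.
\]
Put $\rho=NA/(4M)$. Let $B$ be the set of states $(l,z,j)$ such that $l\ge1$, $z\in[\rho,1-\rho]$, and $|s-s_y|\ge\rho$ for every label $y$ with $\gamma(y)=j$.

Each label excludes an interval of length $2\rho$ for only one value of $j$. So the total length of $B$ is at least
\[
NA(1-2\rho)-2\rho M=NA\big(\tfrac12-2\rho\big).
\]
The measure $\mu$ has Lebesgue density at least $1/(4A)$ on the layers $l\ge1$. Hence $\mu(B)\ge N/8-o(1)$.

If $X\in B$ and $\mathcal M$ does not occur, then $|s-s_Y|\ge\rho$, and so $(\chi(s)-\chi(s_Y))^2\ge\lambda\rho^2e^{-\lambda\rho}g$. Therefore
\[
\Gamma\ge\lambda\rho^2e^{-\lambda\rho}\big(\mu(B)-\E[g1_{\mathcal M}]\big)\ge(1-o(1))\,\frac{\lambda N^3A^2}{128M^2}.
\]
Combine this with \eqref{eq:Gup}, $\lambda=\frac18\log A$ and $N\ge3H/4$. Since $(3/4)^3/(8\cdot128\cdot384)>10^{-6}$, the theorem follows. \qed

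\end{document}
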